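# Quantile Dynamic Programming Is Optimal for Ordinal MDPs: A Decomposition, Learning, and Hardness Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming solves a deterministic control problem under a single assumption on the objective: improving the rest of a trajectory never makes the whole trajectory worse. This paper determines what can be achieved under that assumption alone when transitions are random. We first show that near-optimal Value-at-Risk policies can be learned from polynomially many sampled transitions and pairwise comparisons, with no reward model. We then show that this algorithm gives the best possible worst-case guarantee for every monotone, upper semicontinuous criterion. Given that some policy has score distribution $\mu$, a policy that approximately dominates $\nu$ can be found efficiently if $\sum_{z>0}\nu(z)/\mu([z,1])\le 1$, and requires exponentially many queries otherwise. As a result, the criteria that can be optimized without loss are exactly the suprema of transformed quantiles. The optimal loss is $1/e$ for the mean and for CVaR, and the best win rate that can be efficiently guaranteed against all other policies is $1/4$.

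## 1 Introduction

Many objectives in sequential decision-making are not sums of rewards. An insurer cares about the lowest level its reserves reach, a network operator cares about a bottleneck, and a human judge may only be able to say which of two trajectories is better. In deterministic problems this causes no difficulty. Dynamic programming (DP) finds a best trajectory whenever the preference is *consistent*, meaning that a better continuation never yields a worse trajectory (Koopmans, 1960; Mitten, 1974; Sobel, 1975).

In a Markov decision process (MDP), one must also choose a criterion for comparing random trajectories, such as the mean, Value-at-Risk (VaR), or conditional VaR (CVaR). Efficient methods then rely on more than consistency. They track an accumulated reward, or they fit a model from a class of bounded complexity to the judge's answers. A general consistent preference offers neither option.

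Hau et al. (2024) showed that the static VaR of an additive return satisfies a nested Bellman equation in which the next risk level is drawn uniformly at random. Our starting point is that this equation needs no arithmetic on returns. It prepends a step, takes a maximum, and takes a quantile, and all three operations make sense for ordered trajectories. This suggests two questions. Is consistency enough to optimize quantiles efficiently? Is it enough to optimize anything else?

We answer both. Our first contribution is an ordinal VaR-DP whose value function stores trajectories instead of numbers. For any unknown consistent preference, it learns near-optimal policies for all risk levels from polynomially many comparisons and samples. At high accuracy, its sample complexity is optimal up to logarithms, even among algorithms that are given additive rewards.

Our second and main contribution is that no efficient algorithm can guarantee more than a random choice among these VaR policies does. We give an exact threshold that separates the outcome distributions obtainable with polynomially many queries from those that need exponentially many. The same threshold governs NP-hardness when the preference is written down explicitly. It yields the optimal approximation guarantee for all monotone, upper semicontinuous criteria at once. In particular, the usual order of difficulty is reversed: quantiles are tractable, while the mean cannot be approximated within any additive constant below $1/e$.

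Section 2 sets up the model. Section 3 presents the ordinal VaR-DP and its learning guarantees. Section 4 states the threshold and its consequences, and Section 5 discusses earlier work. All proofs are in the appendices.

## 2 Preliminaries and Formal Model

**Notation.** We write $[n]=\{0,\dots,n\}$ and $1{:}n=\{1,\dots,n\}$. Random variables carry a tilde. A *law* is a finitely supported probability distribution on $[0,1]$, and its tail is $\bar\mu(z):=\mu([z,1])$. A law $\mu$ *dominates* $\nu$ if $\bar\mu\ge\bar\nu$. The point mass at $z$ is $\delta_z$.

**Ordinal MDPs.** The process has $S$ states, $A$ actions, transition probabilities $p(s,a,s')$, an initial state $s_0$, and a horizon $T$. There is no reward function. Let $\mathcal X_t(s)$ be the set of all state-action sequences, or *paths*, that start at $s$, take $t$ steps, and end in a state. Prepending a step to $y\in\mathcal X_{t-1}(s')$ gives $\langle s,a,y\rangle\in\mathcal X_t(s)$. A *policy* is a probability distribution over deterministic history-dependent policies. We write $\mathbb P^{\pi,s}$ for the distribution of the path $\tilde x$ generated by $\pi$ from $s$.

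**Definition 2.1.** A *consistent preference* is a total preorder $\succeq$ on each set $\mathcal X_t(s)$, $t\in[T]$, such that
$$y\succeq y'\ \implies\ \langle s,a,y\rangle\succeq\langle s,a,y'\rangle\qquad\text{for all } s,\ a,\text{ and } y,y'\in\mathcal X_{t-1}(s').$$

**Example 2.2** (Recursive utilities). Let $U$ take values in a totally ordered set and satisfy $U(\langle s,a,y\rangle)=W_{s,a}(U(y))$ for non-decreasing *aggregators* $W_{s,a}$. Ranking paths by $U$ is consistent. The aggregator $r(s,a)+\gamma u$ gives the discounted return, $\min\{r(s,a),u\}$ gives the worst step, and $\min\{0,r(s,a)+u\}$ gives the lowest running total. Lexicographically ordered vector returns are also covered.

**Goals and quantiles.** A *goal* is an upward closed set $G\subseteq\mathcal X_t(s)$. The goals in $\mathcal X_t(s)$ are nested. For a random path $\tilde x$ and $\alpha\in[0,1)$, let $\operatorname{VaR}_\alpha[\tilde x]$ be a most preferred $z$ in the support of $\tilde x$ with $\mathbb P[\tilde x\succeq z]\ge1-\alpha$. This is the upper quantile used by Hau et al. (2024). For every goal $G$,
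$$\operatorname{VaR}_\alpha[\tilde x]\in G\iff\mathbb P[\tilde x\in G]\ge1-\alpha. \tag{1}$$
The forward direction holds by upward closure. For the converse, take $z$ to be a least preferred element of $G$ in the support.

Let $w^\star_t(s,G):=\max_\pi\mathbb P^{\pi,s}[\tilde x\in G]$, and define the *residual* $G_{a,s'}:=\{y\in\mathcal X_{t-1}(s')\mid\langle s,a,y\rangle\in G\}$. By consistency, residuals of goals are goals. Conditioning on the first step gives
$$w^\star_t(s,G)=\max_a\sum_{s'}p(s,a,s')\,w^\star_{t-1}(s',G_{a,s'}),\qquad w_0^\star(s,G)=\mathbf 1[G\neq\emptyset]. \tag{2}$$
This recursion is not yet an efficient algorithm, because there can be exponentially many goals.

**Scores and queries.** Numerical criteria require a *score* $u\colon\mathcal X_T(s_0)\to[0,1]$ such that $x\succeq x'$ implies $u(x)\ge u(x')$. Let $\mu^\pi$ be the law of $u(\tilde x)$ under $\mathbb P^{\pi,s_0}$. The preference and the score are unknown. A *query* asks either whether $x\succeq x'$ for two paths in the same set $\mathcal X_t(s)$, or for the score of a complete path.

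## 3 Ordinal VaR Dynamic Programming

This section uses comparisons only. We first treat a known transition model and then learn it from samples. The proofs are in Appendix A.

### 3.1 Nested VaR-DP on Paths

Algorithm 1 runs the discretized recursion of Hau et al. (2024) on paths. It takes a number $J$ of risk levels and a transition model $\hat p$.

> **Algorithm 1: Ordinal VaR-DP.** Set $v_0(s,j):=(s)$ for all $s$ and $j\in[J-1]$. For $t=1,\dots,T$ and each state $s$:
>
> 1. Sort the $SAJ$ candidate paths $\langle s,a,v_{t-1}(s',j')\rangle$ by preference.
> 2. For independent $\tilde s'\sim\hat p(s,a,\cdot)$ and $\tilde\jmath$ uniform on $[J-1]$, set $q_t(s,j,a):=\operatorname{VaR}_{j/J}\big[\langle s,a,v_{t-1}(\tilde s',\tilde\jmath)\rangle\big]$.
> 3. Let $a_t(s,j)$ be an action with a most preferred $q_t(s,j,a)$, and let $v_t(s,j)$ be that path.

The paths $v_t(s,j)$ are non-decreasing in $j$. They give an estimate of the optimal probability of each goal:
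$$\hat w_t(s,G):=\tfrac1J\,\big|\{j\in[J-1]\mid v_t(s,j)\in G\}\big|.$$
Algorithm 2 pursues a goal while remembering only an index $j\in[J]$. The value $j=J$ means that it has given up, and the minimum of an empty set is taken to be $J$.

> **Algorithm 2: The policy $\pi_G$ for a goal $G\subseteq\mathcal X_T(s)$.** Set $j\gets\min\{j'\mid v_T(s,j')\in G\}$. For $t=T,\dots,1$:
>
> 1. If $j=J$, play any action and keep $j=J$.
> 2. Otherwise play $a=a_t(s,j)$, observe $s'$, and set $j\gets\min\{j'\mid\langle s,a,v_{t-1}(s',j')\rangle\succeq v_t(s,j)\}$.
> 3. Replace $s$ by the new state.

**Theorem 3.1.** *Algorithm 1 makes $O(S^2ATJ\log(2SA))$ comparisons, and Algorithm 2 needs no further queries once its initial index is set. If $\hat p=p$, then every state $s$ and goal $G\subseteq\mathcal X_T(s)$ satisfy*
$$w^\star_T(s,G)-T/J\ \le\ \hat w_T(s,G)\ \le\ \mathbb P^{\pi_G,s}[\tilde x\in G].$$

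The error is measured in probability alone. It does not depend on how many distinct outcomes there are.

### 3.2 Learning from Samples

Now let $\hat p$ be the empirical model built from $n$ independent transitions for each state-action pair. The same samples are used at every stage.

**Theorem 3.2.** *Let $\epsilon,\delta\in(0,1)$, $L:=\ln(26S^2ATn/\delta)$, and*
$$J\ge48\,T/\epsilon,\qquad n\ge4LT\max\{576/\epsilon^2,\ S\}.$$
*Define $w^+(s,G):=\min\{1,\hat w_T(s,G)+\epsilon/12\}$. With probability at least $1-\delta$, every state $s$ and goal $G\subseteq\mathcal X_T(s)$ satisfy*
$$w^\star_T(s,G)\ \le\ w^+(s,G)\ \le\ \mathbb P^{\pi_G,s}[\tilde x\in G]+\epsilon. \tag{3}$$

The algorithm therefore uses $\tilde O(SAT/\epsilon^2+S^2AT)$ samples and $\tilde O(S^2AT^2/\epsilon)$ comparisons. One run serves all risk levels.

**Corollary 3.3.** *Assume (3). For $\alpha\in[0,1-\epsilon)$, let $G^\alpha:=\{x\mid x\succeq v_T(s_0,\lfloor J(\alpha+\epsilon/12)\rfloor)\}$ and $\pi^\alpha:=\pi_{G^\alpha}$. Then $\operatorname{VaR}^{\pi^\alpha,s_0}_{\alpha+\epsilon}[\tilde x]\succeq\operatorname{VaR}^{\pi,s_0}_\alpha[\tilde x]$ for every policy $\pi$.*

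The next result shows that the sample bound is tight up to logarithms when $\epsilon\le S^{-1/2}$.

**Proposition 3.4.** *Let $\epsilon\le1/16$, $A\ge300$, $S$ be a multiple of $3$, and $T$ be twice an odd number. Suppose that, with probability at least $2/3$, an algorithm returns an $\epsilon$-optimal policy for every initial state and goal. Then it needs $\Omega(SAT/\epsilon^2)$ samples in the worst case, even when paths are ranked by a known additive reward.*

Discounted infinite horizons follow by truncation. Suppose that $U$ is a recursive utility on infinite paths, with $\gamma$-Lipschitz aggregators from $[0,1]$ to itself and $\gamma<1$. Its $T$-step version $U_T$ with terminal value $0$ satisfies $U_T\le U\le U_T+\zeta$ for $T=\lceil\ln(1/\zeta)/(1-\gamma)\rceil$. Apply Theorem 3.2 to $U_T$. For every $z$, the policy for the goal $\{U_T\ge z-\zeta\}$ then achieves $U\ge z-\zeta$ with probability at least $\sup_\pi\mathbb P^{\pi,s}[U\ge z]-\epsilon$.

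## 4 Optimality for Every Criterion

Each policy $\pi_G$ pursues one goal and ignores all other outcomes. This section shows that, in the worst case, no efficient algorithm can do better than to choose one goal at random. The proofs are in Appendix B.

### 4.1 An Exact Threshold

Suppose that some policy has score law $\mu$. By Section 3, for each $z>0$ we can find a policy that scores at least $z$ with probability about $\bar\mu(z)$. To secure mass $\nu(z)$ at that score, we run this policy with probability $\nu(z)/\bar\mu(z)$. The total probability spent is
$$C(\nu\mid\mu):=\sum_{z>0:\ \nu(z)>0}\frac{\nu(z)}{\bar\mu(z)}\in[0,\infty].$$

Define the $(\mu,\nu,\epsilon)$*-search problem* as follows. The input is an ordinal MDP in which some policy has score law $\mu$. With probability at least $2/3$, the algorithm must return a policy $\hat\pi$ with $\bar\mu^{\hat\pi}\ge\bar\nu-\epsilon$.

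We call a task *exponentially hard* if, for some $c>0$ and infinitely many $T$, no randomized algorithm solves it with at most $2^{cT}$ queries. We require this to hold even when $p$ is known, $A=2$, and $S=O(T)$.

**Theorem 4.1.** *Let $\mu\ne\delta_0$ and $\nu$ be laws.*

*(a) If $C(\nu\mid\mu)\le1$, a mixture of the policies in Algorithm 2 solves the $(\mu,\nu,\epsilon)$-search problem for every $\epsilon\in(0,1)$. The time, samples, and queries needed are polynomial in $S,A,T$, and $1/\epsilon$.*

*(b) If $C(\nu\mid\mu)>1$, the $(\mu,\nu,\epsilon)$-search problem is exponentially hard for some $\epsilon>0$.*

*(c) Let $\mu$ have rational atoms and probabilities, with at least two positive atoms. Suppose that $p$ is given, and that the preference and score are given explicitly by a recursive utility with piecewise linear aggregators. It is NP-hard to distinguish the case in which some policy has law $\mu$ from the case in which every policy satisfies $C(\mu^\pi\mid\mu)\le1$.*

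For example, let $\mu$ be uniform on $\{1/2,1\}$, so that $C(\mu\mid\mu)=3/2$. Some policy then always scores at least $1/2$, and also scores $1$ half of the time. A policy with either property can be found efficiently, up to $\epsilon$, but a policy with both cannot.

In the hard instances, each round forces the agent to sacrifice one of two outcome levels unless it knows a secret number. The construction lowers a level by at most one step per round, which keeps the preference consistent. After enough rounds, at most one positive level survives.

The query lower bound does not depend on ties. One can break ties by the first action and next state, and then recursively by the continuation. The refined preference is a strict order in which a common prefix never affects a comparison. Each of its comparisons can be simulated by $O(T)$ original queries.

### 4.2 Optimal Guarantees

A *criterion* is a real function $\rho$ of laws that is non-decreasing under dominance and upper semicontinuous on the laws supported in any fixed finite set. VaR, CVaR, the mean, and all expected non-decreasing utilities are criteria.

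To accommodate discontinuous criteria, we allow a slack of $\epsilon$ in probability. Let $\mu^{(\epsilon)}$ be the law with tail $\min\{1,\bar\mu+\epsilon\}$ on $[0,1]$, and set $\rho_\epsilon(\mu):=\rho(\mu^{(\epsilon)})$. This turns $\operatorname{VaR}_\alpha$ into $\operatorname{VaR}_{\alpha+\epsilon}$ when $\alpha+\epsilon<1$, and changes the mean by at most $\epsilon$.

A loss $\ell\ge0$ is *attainable* for $\rho$ if, for every $\epsilon\in(0,1)$, some algorithm using $\operatorname{poly}(S,A,T)$ queries and samples achieves
$$\rho_\epsilon(\mu^{\hat\pi})\ \ge\ \sup_\pi\rho(\mu^\pi)-\ell$$
with probability at least $2/3$ on every ordinal MDP. Define
$$\rho^\flat(\mu):=\sup\{\rho(\nu)\mid C(\nu\mid\mu)\le1\},\qquad\Delta(\rho):=\sup_\mu\big(\rho(\mu)-\rho^\flat(\mu)\big).$$

**Theorem 4.2.** *Let $\rho$ be a criterion.*

*(a) Assume (3). After $J$ score queries, one can select a mixture $\hat\pi$ of the policies in Algorithm 2 with $\rho_\epsilon(\mu^{\hat\pi})\ge\sup_\pi\rho^\flat(\mu^\pi)$.*

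*(b) Let $\mu\ne\delta_0$ and $v>\rho^\flat(\mu)$. For some $\epsilon>0$, it is exponentially hard to achieve $\rho_\epsilon(\mu^{\hat\pi})\ge v$ with probability $2/3$ on the instances in which some policy has law $\mu$.*

*In particular, a loss $\ell$ is attainable if and only if $\ell\ge\Delta(\rho)$.*

The criterion enters only through the final mixture weights, so the same DP is optimal for all criteria. We next identify those that lose nothing.

**Theorem 4.3.** *A criterion satisfies $\Delta(\rho)=0$ if and only if there are non-decreasing functions $\psi_\alpha\colon[0,1]\to[-\infty,\infty)$ such that*
$$\rho(\mu)=\sup_{\alpha\in[0,1)}\psi_\alpha\big(\operatorname{VaR}_\alpha(\mu)\big)\qquad\text{for all laws }\mu.$$

The loss has a closed form for spectral risk measures $\rho(\mu)=\int_0^1g(\bar\mu(z))\,dz$, where $g$ is continuous, convex, and non-decreasing, with $g(0)=0$ and $g(1)=1$. These include the mean and CVaR at every level in $(0,1]$.

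**Corollary 4.4.** *Every such measure satisfies $\rho^\flat(\mu)=\max_z z\,g(\bar\mu(z))$ and $\Delta(\rho)=1/e$. A single policy from Algorithm 2, chosen among at most $J+1$ candidates, attains this loss.*

Without scores, a standard criterion is the *win rate*
$$\omega(\pi):=\min_{\pi'}\Big(\mathbb P[\tilde x\succ\tilde x']+\tfrac12\,\mathbb P[\tilde x\sim\tilde x']\Big),$$
where $\tilde x$ and $\tilde x'$ are generated independently by $\pi$ and $\pi'$ from $s_0$. By the minimax theorem, some policy has win rate $1/2$. It is called a von Neumann winner (Dudík et al., 2015). Among efficient algorithms, maximizing the median gives the best worst-case win rate.

**Corollary 4.5.** *Assume (3) with $\epsilon<1/2$. The median policy $\pi^{1/2}$ of Corollary 3.3 satisfies $\omega(\pi^{1/2})\ge1/4-\epsilon/2$. For every constant $v>1/4$, achieving $\omega(\hat\pi)\ge v$ with probability $2/3$ is exponentially hard.*

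## 5 Related Work and Discussion

Risk-level DPs for the VaR of additive returns are due to Li et al. (2022) and Hau et al. (2023). Algorithms 1 and 2 are ordinal versions of the nested recursion and policy execution of Hau et al. (2024), who prove asymptotic convergence of Q-learning to a smoothed fixed point. Hau et al. (2023) and Marthe et al. (2023) show that particular DP schemes fail for other criteria. Our lower bounds concern a larger class of objectives, and they apply to all algorithms.

The closest ordinal work is by Gilbert and Weng (2016), who learn quantiles over ordered end states, and by Gilbert et al. (2017). The latter assume a known model and a known forward recursion for an ordered wealth variable. Their backward induction tracks wealth levels, whose number can be exponential in the horizon. Controlling that growth by rounding probabilities instead of values is an idea from monotone branching programs and knapsack counting (Gopalan et al., 2011; Meka and Zuckerman, 2013).

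Guarantees in preference-based reinforcement learning typically assume a reward or preference model of bounded complexity (Wang et al., 2023; Ren and Xie, 2026). Carr et al. (2026) develop a long-term decision model for pairwise preferences. We assume only consistency, and Corollary 4.5 shows that a von Neumann winner is then out of reach.

For additive costs, Chávez and Li (2026) give sample bounds for static risk measures under a Lipschitz condition that excludes VaR. Our use of variances in Theorem 3.2 follows the approach of Azar et al. (2013).

Up to regularity conditions, the class in Theorem 4.3 is the class of max-stable functionals axiomatized by Chambers et al. (2025). Here it arises from query complexity. The extremal law in Corollary 4.4 is a version of the equal-revenue distribution from monopoly pricing, where the same constant $1/e$ appears (Condorelli and Szentes, 2020). To our knowledge, the threshold in Theorem 4.1 and the resulting optimality of quantile DP are new.

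The lower bounds are worst-case statements. They use preferences with exponentially many intermediate utility levels and do not apply to additive rewards. The algorithm stores an empirical model, needs a simulator, and asks a noiseless judge to compare paths that it assembles itself. We leave open whether the $S^2AT$ term in the sample bound is necessary, and what can be learned by comparing only executed episodes.

## A Proofs of Section 3

When $(s,a)$ is fixed and $f$ is a function of the next state, we write $pf$ and $\hat pf$ for its means under $p(s,a,\cdot)$ and $\hat p(s,a,\cdot)$. Its standard deviation under $p(s,a,\cdot)$ is $\sigma_f$.

### A.1 Proof of Theorem 3.1

Steps 1–3 hold for any model $\hat p$.

**Step 1: Comparisons.** By consistency, the candidates at $(t,s)$ form $SA$ sorted lists of length $J$. Merging them and identifying ties takes $O(SAJ\log(2SA))$ comparisons. Every later comparison at $(t,s)$, including the index update in Algorithm 2, is between candidates.

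**Step 2: A recursion for $\hat w$.** By (1), for every goal $G\subseteq\mathcal X_t(s)$,
$$q_t(s,j,a)\in G\iff\sum_{s'}\hat p(s,a,s')\,\hat w_{t-1}(s',G_{a,s'})\ge1-j/J. \tag{4}$$
Moreover, $v_t(s,j)\in G$ if and only if $q_t(s,j,a)\in G$ for some $a$. Counting these indices $j$ gives
$$\hat w_t(s,G)=\frac1J\Big\lfloor J\max_a\sum_{s'}\hat p(s,a,s')\,\hat w_{t-1}(s',G_{a,s'})\Big\rfloor,\qquad\hat w_0=w_0^\star. \tag{5}$$

**Step 3: The current goal.** When Algorithm 2 is at $(t,s,j)$, define its *current goal* as $\Gamma:=\{x\mid x\succeq v_t(s,j)\}$, with $\Gamma:=\emptyset$ if $j=J$. Let $\Gamma'$ and $j'$ be the next goal and index. Since $j'$ is the least index whose stored path lies in $\Gamma_{a,s'}$,
$$\Gamma'\subseteq\Gamma_{a,s'},\qquad\hat w_{t-1}(s',\Gamma')=\hat w_{t-1}(s',\Gamma_{a,s'})=1-j'/J. \tag{6}$$
Likewise, the initial current goal is contained in $G$ and has the same value of $\hat w_T$. Hence $\hat w_t(s,\Gamma)=1-j/J$ at all times. The chosen action satisfies $q_t(s,j,a)\in\Gamma$ when $j<J$, so (4) gives
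$$\hat w_t(s,\Gamma)\le\sum_{s'}\hat p(s,a,s')\,\hat w_{t-1}(s',\Gamma_{a,s'}). \tag{7}$$
This also holds trivially when $j=J$. If the current goal at $t=0$ is nonempty, the inclusions in (6) show that the whole path lies in $G$. Thus the final value of $\hat w$ is at most $\mathbf 1[\tilde x\in G]$.

**Step 4: Conclusion.** Let $\hat p=p$. Comparing (5) with (2) gives $\hat w_t\ge w_t^\star-t/J$ by induction. By (6) and (7), the value of $\hat w$ at the current goal is a submartingale. Its initial value $\hat w_T(s,G)$ is therefore at most $\mathbb P^{\pi_G,s}[\tilde x\in G]$. ∎

### A.2 Proof of Theorem 3.2

Put $\eta:=\epsilon/12$ and $b:=4L/n$. The assumptions give
$$T/J\le\eta/4,\qquad Tb\le\eta^2/4,\qquad TSb\le1. \tag{8}$$
Let $\phi_\pm(y):=y\pm\eta y(1-y)$. These functions are non-decreasing and $2$-Lipschitz on $[0,1]$, and they fix $0$ and $1$.

**Step 1: Uniform concentration.** Fix $(t,s,a)$. For a goal $G\subseteq\mathcal X_t(s)$, let $f_G(s'):=w^\star_{t-1}(s',G_{a,s'})$. These functions do not depend on the samples. Since goals are nested, each of the finite families $\{f_G\}$, $\{\phi_+\circ f_G\}$, and $\{\phi_-\circ f_G\}$ is totally ordered pointwise.

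Partition each family into at most $n+1$ groups according to $\lfloor n\cdot pg\rfloor$, and select the least and greatest member of each group. Also select the $S$ indicators of single states. Over all $(t,s,a)$, this selects at most $SA(6T(n+1)+S)\le13S^2ATn$ functions with values in $[0,1]$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every selected $g$ satisfies
$$|\hat pg-pg|\le\sigma_g\sqrt{2L/n}+L/n.$$
We condition on this event from now on.

Any member $g$ of a family lies between selected functions $g_-\le g\le g_+$ with $p(g_+-g_-)\le1/n$. Then $p(g_\pm-g)^2\le1/n$, so $\sigma_{g_\pm}\le\sigma_g+n^{-1/2}$. Consequently, all members of the families, and all the indicators, satisfy
$$|\hat pg-pg|\le\sigma_g\sqrt{2L/n}+\frac{\sqrt{2L}+L+1}{n}\le\sqrt b\,\sigma_g+b. \tag{9}$$

**Step 2: Accuracy of the values.** Let $f=f_G$. Direct calculation gives $p(\phi_\pm\circ f)=\phi_\pm(pf)\mp\eta\sigma_f^2$. By (9) and the Lipschitz bound, the sampling error of $\phi_\pm\circ f$ is at most $2\sqrt b\,\sigma_f+b\le\eta\sigma_f^2+2b/\eta$. The variance terms cancel, leaving
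$$\hat p(\phi_+\circ f)\le\phi_+(pf)+2b/\eta,\qquad\hat p(\phi_-\circ f)\ge\phi_-(pf)-2b/\eta.$$
The functions $\phi_\pm$ commute with maxima. Induction using (2) and (5) therefore gives, at every state and goal,
$$\phi_-(w^\star_t)-t\,(2b/\eta+1/J)\ \le\ \hat w_t\ \le\ \phi_+(w^\star_t)+2tb/\eta.$$
Since $|\phi_\pm(y)-y|\le\eta/4$, (8) yields
$$|\hat w_t-w^\star_t|\le\eta\qquad\text{for all }t\in[T]. \tag{10}$$
This proves the first inequality in (3).

**Step 3: Performance of the policy.** For $\hat y,y\in[0,1]$ with $|\hat y-y|\le\eta$, define
$$\Phi(\hat y,y):=\hat y+\frac{(\hat y-y+\eta)^2}{4\eta}+\eta(1-y)^2.$$
On this domain, $\Phi$ is non-increasing in $y$ and satisfies $\hat y\le\Phi\le\hat y+2\eta$. We track $\Phi$ while Algorithm 2 runs under the true model.

Consider a step with current goal $\Gamma$ and action $a$. Write
$$\hat y=\hat w_t(s,\Gamma),\quad y=w_t^\star(s,\Gamma),\quad\hat f(s')=\hat w_{t-1}(s',\Gamma_{a,s'}),\quad f=f_\Gamma,\quad h=\hat f-f.$$
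By (10), $|h|\le\eta$. Although $h$ depends on the samples, (9) for the indicators and the Cauchy–Schwarz inequality give
$$|\hat ph-ph|\le\sum_{s'}\Big(\sqrt{b\,p(s,a,s')}+b\Big)\,|h(s')-ph|\le\sqrt{Sb}\,\sigma_h+2\eta Sb.$$
Let $\xi:=\sqrt b\,\sigma_f+b+\sqrt{Sb}\,\sigma_h+2\eta Sb$. Then (7) gives $p\hat f\ge\hat y-\xi$, and (2) gives $pf\le y$. With $d:=\hat y-y$, it follows that $ph\ge d-\xi$. Using the tangent of the square at $d+\eta\in[0,2\eta]$,
$$p(h+\eta)^2=(ph+\eta)^2+\sigma_h^2\ge(d+\eta)^2-4\eta\xi+\sigma_h^2.$$
Also $p(1-f)^2\ge(1-y)^2+\sigma_f^2$. Adding the three terms of $\Phi$ and then completing the squares in $\sigma_f$ and $\sigma_h$,
$$p\,\Phi(\hat f,f)-\Phi(\hat y,y)\ \ge\ -2\xi+\frac{\sigma_h^2}{4\eta}+\eta\sigma_f^2\ \ge\ -\Big(\frac b\eta+2b+8\eta Sb\Big).$$

By (6), replacing $\Gamma_{a,s'}$ by the next current goal preserves $\hat w$ and does not increase $w^\star$. It therefore does not decrease $\Phi$. By (8), the expected decrease over all $T$ steps is at most $\eta/4+\eta^2/2+8\eta\le9\eta$.

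Initially $\Phi\ge\hat w_T(s,G)$, and at the end $\Phi\le\mathbf 1[\tilde x\in G]+2\eta$. Hence
$$\mathbb P^{\pi_G,s}[\tilde x\in G]\ge\hat w_T(s,G)-11\eta\ge w^+(s,G)-\epsilon.\qquad∎$$

### A.3 Proof of Corollary 3.3

Let $j=\lfloor J(\alpha+\epsilon/12)\rfloor\le J-1$. A goal $G$ satisfies $w^+(s_0,G)\ge1-\alpha$ if and only if $v_T(s_0,j)\in G$. Thus $G^\alpha$ is the smallest goal with $w^+\ge1-\alpha$.

Let $z=\operatorname{VaR}_\alpha^{\pi,s_0}[\tilde x]$. The goal $\{x\succeq z\}$ has $w^+\ge w_T^\star\ge1-\alpha$, so it contains $G^\alpha$. By (3), $\pi^\alpha$ reaches $G^\alpha$ with probability at least $1-\alpha-\epsilon$. Now apply (1). ∎

### A.4 Proof of Proposition 3.4

Write $S=3B$ and $T=2N$, with $N=2k+1$. Use $B$ disjoint copies of a three-state gadget. From its center, each action moves to a heads state or a tails state, and both return to the center. Only heads pays a reward, equal to $1$. The goal is a total above $N/2$, starting from the center.

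In the null model all coins are fair, so every policy succeeds with probability $1/2$. In model $(i,a)$, action $a$ in copy $i$ has heads probability $1/2+\kappa$, where $\kappa=4\epsilon/\sqrt N\le1/4$. The KL divergence from the fair coin to this coin is $-\frac12\ln(1-4\kappa^2)\le4\kappa^2$.

For $\theta\in[1/2,1/2+\kappa]$, the derivative of $\mathbb P[\mathrm{Bin}(N,\theta)>N/2]$ is
$$N\binom{2k}{k}\big(\theta(1-\theta)\big)^k\ \ge\ \sqrt{N/2}\,(1-2N\kappa^2)\ \ge\ \sqrt N/2.$$
Here we used $\binom{2k}{k}4^{-k}\ge(2N)^{-1/2}$. So always playing $a$ succeeds with probability at least $1/2+2\epsilon$ in model $(i,a)$.

Call $a$ *good* for a policy in copy $i$ if that policy succeeds with probability at least $1/2+\epsilon$ in model $(i,a)$. By Pinsker's inequality and the chain rule for KL divergence, a good action is played at least $\epsilon^2/(2\kappa^2)=N/32$ times at the center in expectation under the null model. Each policy therefore has at most $32$ good actions.

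Run a learner with at most $M$ samples in the null model. By two applications of Markov's inequality, some pair $(i,a)$ is sampled at most $3M/(BA)$ times in expectation and is good for the returned policy with probability at most $96/A<1/3$. In model $(i,a)$, this probability must be at least $2/3$. Pinsker's inequality gives $4\kappa^2\cdot3M/(BA)\ge2/9$, so $M\ge SAT/(5184\,\epsilon^2)$. ∎

## B Proofs of Section 4

For a law $\mu$, let $0<z_1<\dots<z_K$ be its positive atoms, and put $z_0:=0$ and $Z:=\{z_0,\dots,z_K\}$. Write $\beta_{z,y}:=y\delta_z+(1-y)\delta_0$. The set
$$D(\mu):=\{\nu\text{ supported in }Z\mid C(\nu\mid\mu)\le1\}$$
is the simplex with vertices $\delta_0$ and $\beta_{z_k,\bar\mu(z_k)}$ for $k\in1{:}K$. In particular, $\mu$ dominates every member of $D(\mu)$.

If $C(\nu\mid\mu)\le1$, moving each positive atom of $\nu$ up to the nearest point of $Z$ leaves $C$ unchanged. By monotonicity and upper semicontinuity,
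$$\rho^\flat(\mu)=\max_{\nu\in D(\mu)}\rho(\nu)\le\rho(\mu). \tag{11}$$

### B.1 Mixing Quantile Policies

Let $\hat\mu$ be the empirical law of the $J$ scores $u(v_T(s_0,j))$, and let $\mu^+:=\hat\mu^{(\epsilon/12)}$.

**Lemma B.1.** *Assume (3). Then $\mu^+$ dominates $\mu^\pi$ for every $\pi$. If $C(\nu\mid\mu^+)\le1$, a mixture $\hat\pi$ of the policies in Algorithm 2 satisfies $\bar\mu^{\hat\pi}\ge\bar\nu-\epsilon$.*

*Proof.* The set $\{u\ge z\}$ is a goal, and $w^+(s_0,\{u\ge z\})=\bar\mu^+(z)$. This gives the first claim. For each positive atom $z$ of $\nu$, run $\pi_{\{u\ge z\}}$ with probability $\nu(z)/\bar\mu^+(z)$. Its initial index is determined by the $J$ scores. Assign any remaining probability arbitrarily. For $y>0$, (3) gives
$$\bar\mu^{\hat\pi}(y)\ge\sum_{z\ge y}\frac{\nu(z)}{\bar\mu^+(z)}\big(\bar\mu^+(z)-\epsilon\big)\ge\bar\nu(y)-\epsilon.\qquad∎$$

### B.2 The Hard Instances

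Fix $\mu$ with $K\ge1$, an integer $m\ge1$, and a secret $\theta\in[2^m-1]$. Utilities are pairs $(k,d)\in[K]\times\mathbb Z$ in lexicographic order. We call $k$ the *level*. For $i\in1{:}K$, let $\chi_i(k)=1$ if $k=i$ and $\chi_i(k)=-1$ otherwise. Define
$$\begin{aligned}
\mathrm{add}_{i,c}(k,d)&:=\big(k,\ d+c\,\chi_i(k)\big)\qquad(c\in\mathbb Z),\\
\mathrm{mark}_\theta(k,d)&:=\big(k,\ d+\mathbf 1[\,|d|=\theta\,]\big),\\
\mathrm{test}(k,d)&:=\begin{cases}(k,0)&\text{if }d\ge1,\\(\max\{k-1,0\},0)&\text{if }d\le0.\end{cases}
\end{aligned}$$
All three maps are non-decreasing. The first translates each level separately, the second raises an integer by at most one, and the third lowers a level by at most one.

A *round of type $i$* consists of $2m+2$ consecutive steps with actions $a\in\{0,1\}$. In time order, their aggregators are:

1. $\mathrm{test}$;
2. $\mathrm{add}_{i,-a2^l}$ for $l\in[m-1]$;
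3. $\mathrm{mark}_\theta$;
4. $\mathrm{add}_{i,a2^l}$ for $l\in[m-1]$.

Earlier aggregators are applied to the utility of later steps. The round therefore acts as
$$\mathrm{test}\circ\mathrm{add}_{i,-c'}\circ\mathrm{mark}_\theta\circ\mathrm{add}_{i,c},$$
where $c,c'\in[2^m-1]$ are chosen by the agent. A *sweep* consists of one round of each type.

The MDP is a deterministic chain of $K^2$ sweeps, followed by one random step. That step moves to an absorbing state $\bot_k$ with probability $\mu(z_k)$, regardless of the action. The zero-step path at $\bot_k$ has utility $(k,0)$, and other zero-step paths have utility $(0,0)$. All unspecified aggregators are the identity.

This defines a recursive utility $U_\theta$ on all paths, and hence a consistent preference. A complete path of level $k$ has score $z_k$. We have $T=K^3(2m+2)+1$, $S=T+K+1$, and $A=2$. Since the only random step is the last, a policy amounts to a distribution over action sequences.

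On input $(k,0)$, the second coordinate just before a round's test is
$$\chi_i(k)(c-c')+\mathbf 1[c=\theta].$$
If $c=c'=\theta$, the round preserves every level. Playing this way in all rounds gives score law $\mu$.

Call a round of type $i$ *lossy* if it lowers level $i$, or if it lowers every positive level other than $i$. A round with $c\ne\theta$ is lossy, because keeping level $i$ requires $c>c'$ and keeping any other positive level requires $c<c'$.

**Lemma B.2.** *If every round of an action sequence is lossy, its score law lies in $D(\mu)$.*

*Proof.* Place one token on each level in $1{:}K$, and move the tokens through the rounds in the order in which the maps are applied. Tokens never rise, tokens that meet stay together, and tokens at $0$ stay there.

Suppose that two distinct positive levels are occupied at the end. Then the same is true at all times. Some token must fall in each sweep. Otherwise two fixed positive levels $i\ne i'$ would be occupied throughout that sweep, and its round of type $i$ would lower one of them. The sum of the levels starts at $K(K+1)/2\le K^2$, so after $K^2$ sweeps it is zero. This is a contradiction.

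Thus at most one positive score $z_k$ can occur. Since levels never rise, it requires an absorbing state $\bot_l$ with $l\ge k$. Its probability is at most $\bar\mu(z_k)$. ∎

**Lemma B.3.** *Let $\theta$ be uniform and $\epsilon\in(0,1)$. Consider a randomized algorithm that knows everything except $\theta$ and makes at most $N$ queries. With probability at least $1-(2N+1/\epsilon)\,T2^{-m}$, its output satisfies*
$$\bar\mu^{\hat\pi}\le\bar\lambda+\epsilon\qquad\text{for some }\lambda\in D(\mu). \tag{12}$$

*Proof.* Each query can be answered from at most two evaluations of $U_\theta$. Let $U_\varnothing$ be the utility obtained by replacing every mark by the identity. Say that a path *exposes* $\theta$ if, when its utility $U_\varnothing$ is computed, some mark step receives an input with $|d|=\theta$. A path exposes at most $T$ values. If it does not expose $\theta$, then $U_\theta$ and $U_\varnothing$ agree on it.

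Run the algorithm on $U_\varnothing$, assigning it an arbitrary output if it fails to return one within $N$ queries. Its queries and its output $\pi_\varnothing$ are independent of $\theta$. Except with probability $2NT2^{-m}$, no queried path exposes $\theta$. In that case, the run on $U_\theta$ with the same random seed also returns $\pi_\varnothing$.

Let $\tau(\theta)$ be the probability that $\pi_\varnothing$ chooses $c=\theta$ in some round. Its average over $\theta$ is at most $T2^{-m}$. Hence $\tau(\theta)\le\epsilon$ except with probability $T2^{-m}/\epsilon$. Let $\lambda$ be the score law conditional on never choosing $c=\theta$. By Lemma B.2 and convexity, $\lambda\in D(\mu)$, and (12) follows. ∎

For fixed $\mu$ and $\epsilon$, we have $m=\Theta(T)$. Thus any task whose success rules out (12) is exponentially hard.

### B.3 Proof of Theorem 4.1

**(a)** Apply Theorem 3.2 with $\delta=1/3$. Since $\mu^+$ dominates $\mu$, we have $C(\nu\mid\mu^+)\le C(\nu\mid\mu)\le1$. Lemma B.1 gives the policy.

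**(b)** If $\nu$ has mass above $z_K$, take $\epsilon$ smaller than that mass. No policy in the hard instance then succeeds.

Otherwise, choose $\epsilon\in(0,1)$ with $2\epsilon/\mu(z_K)<C(\nu\mid\mu)-1$. On laws supported in $[0,z_K]$, the functional $C(\cdot\mid\mu)$ is the expectation of a non-decreasing function with values in $[0,1/\mu(z_K)]$. If a successful output satisfied (12), then $\bar\nu\le\bar\lambda+2\epsilon$. Integrating over the upper level sets of that function would give
$$C(\nu\mid\mu)\le C(\lambda\mid\mu)+2\epsilon/\mu(z_K)\le1+2\epsilon/\mu(z_K),$$
a contradiction. Lemma B.3 now applies.

**(c)** Take a Subset Sum instance with positive integers $c_1,\dots,c_m$ and target $c_0$. Use the construction of Section B.2, but let a round of type $i$ act as
$$\mathrm{test}\circ\mathrm{inc}\circ\mathrm{add}_{i,-c_0}\circ\mathrm{add}_{i,a_1c_1}\circ\dots\circ\mathrm{add}_{i,a_mc_m},$$
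where $\mathrm{inc}(k,d):=(k,d+1)$ and the $a_l\in\{0,1\}$ are actions. The value tested is $1+\chi_i(k)\big(\sum_la_lc_l-c_0\big)$. The round preserves every level if the chosen subset is a solution, and is lossy otherwise. If a solution exists, some policy therefore has law $\mu$. If none exists, Lemma B.2 and convexity put every policy's law in $D(\mu)$.

It remains to make the aggregators real and piecewise linear. On complete paths of positive probability, $|d|\le B:=1+\sum_{l=0}^mc_l$ throughout. Encode $(k,d)$ as $5Bk+d$, which preserves order for $|d|\le2B$. Each aggregator maps pairs with $|d|\le B$ into that range. Restrict it to those pairs, interpolate linearly, and extend it by constants. The result is non-decreasing and has $O(K)$ pieces with integer breakpoints. The score is the interpolation of $5Bk\mapsto z_k$. The reduction takes polynomial time. ∎

### B.4 Proof of Theorem 4.2

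**(a)** Choose $\nu\in D(\mu^+)$ attaining $\rho^\flat(\mu^+)$, and take $\hat\pi$ from Lemma B.1. Then $(\mu^{\hat\pi})^{(\epsilon)}$ dominates $\nu$. Since $\mu^+$ dominates each $\mu^\pi$, we also have $C(\cdot\mid\mu^+)\le C(\cdot\mid\mu^\pi)$. Hence
$$\rho_\epsilon(\mu^{\hat\pi})\ge\rho(\nu)=\rho^\flat(\mu^+)\ge\rho^\flat(\mu^\pi).$$

**(b)** We claim that some $\epsilon\in(0,1/2)$ satisfies $\rho(\lambda^{(2\epsilon)})<v$ for all $\lambda\in D(\mu)$. Otherwise, by compactness, there are $\epsilon_l\to0$ and $\lambda_l\to\lambda$ in $D(\mu)$ with $\rho(\lambda_l^{(2\epsilon_l)})\ge v$. The laws $\lambda_l^{(2\epsilon_l)}$ are supported in $Z\cup\{1\}$ and converge to $\lambda$. Upper semicontinuity gives $\rho(\lambda)\ge v>\rho^\flat(\mu)$, contradicting (11).

For this $\epsilon$, (12) implies $\rho_\epsilon(\mu^{\hat\pi})\le\rho(\lambda^{(2\epsilon)})<v$. Lemma B.3 applies.

Finally, (a) attains the loss $\Delta(\rho)$. If $0\le\ell<\Delta(\rho)$, choose $\mu$ with $\rho(\mu)-\ell>\rho^\flat(\mu)$. Then $\mu\ne\delta_0$, and (b) with $v=\rho(\mu)-\ell$ shows that $\ell$ is not attainable. ∎

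### B.5 Proof of Theorem 4.3

Suppose that $\rho$ has the stated form. Fix $\mu$ and $\alpha$, and put $z=\operatorname{VaR}_\alpha(\mu)$. The law $\nu=\beta_{z,1-\alpha}$ has $C(\nu\mid\mu)\le1$ and $\operatorname{VaR}_\alpha(\nu)=z$. Thus $\rho^\flat(\mu)\ge\psi_\alpha(z)$. Taking the supremum over $\alpha$ and using (11) gives $\rho^\flat=\rho$.

Conversely, suppose that $\rho^\flat=\rho$, and define $\psi_\alpha(z):=\rho(\beta_{z,1-\alpha})$. Monotonicity gives $\rho(\mu)\ge\psi_\alpha(\operatorname{VaR}_\alpha(\mu))$ for every $\alpha$.

For the reverse inequality, consider the laws $\lambda$ supported in $Z$ that are dominated by $\mu$ and satisfy $\rho(\lambda)\ge\rho(\mu)$. This set is nonempty and compact. Choose a member $\lambda$ with the least mean. By (11), some $\nu\in D(\lambda)$ has $\rho(\nu)=\rho(\lambda)$. This $\nu$ belongs to the same set and is dominated by $\lambda$, so minimality forces $\nu=\lambda$. Therefore $C(\lambda\mid\lambda)\le1$.

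The largest positive atom of $\lambda$, if there is one, already contributes $1$ to this sum. Hence $\lambda=\beta_{z,1-\alpha}$ for some $z\in[0,1]$ and $\alpha\in[0,1)$. Dominance gives $z\le\operatorname{VaR}_\alpha(\mu)$, and so
$$\rho(\mu)\le\rho(\lambda)=\psi_\alpha(z)\le\psi_\alpha(\operatorname{VaR}_\alpha(\mu)).\qquad∎$$

### B.6 Proof of Corollary 4.4

The criterion is convex in the law, so its maximum over $D(\mu)$ is attained at a vertex. This gives $\rho^\flat(\mu)=\max_zz\,g(\bar\mu(z))=:v$. For $\mu^+$, which has at most $J+1$ atoms, a vertex corresponds to a single policy in Lemma B.1.

Since $g(\bar\mu(z))\le\min\{1,v/z\}$,
$$\rho(\mu)\le\int_0^1\min\{1,v/z\}\,dz=v+v\ln(1/v)\le v+1/e,$$
with $v\ln(1/v):=0$ at $v=0$.

For tightness, let $\mu$ be supported in $\{k/K\mid k\in[K]\}$ with $g(\bar\mu(k/K))=\min\{1,K/(ek)\}$ for $k\ge1$. Such a law exists because $g$ is continuous, and strictly increasing where it is positive. Then $\rho^\flat(\mu)\le1/e$, while
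$$\rho(\mu)=\frac1K\sum_{k=1}^K\min\{1,K/(ek)\}\longrightarrow2/e\qquad\text{as }K\to\infty.\qquad∎$$

### B.7 Proof of Corollary 4.5

Write $G^{1/2}=\{x\succeq z\}$ and $y:=w^+(s_0,G^{1/2})\in[1/2,1]$. By the minimality shown in Section A.3, the strictly smaller goal $\{x\succ z\}$ has $w^+<1/2$. By (3), every opponent satisfies $\mathbb P[\tilde x'\succeq z]\le y$ and $\mathbb P[\tilde x'\succ z]\le1/2$.

Any path in $G^{1/2}$ therefore wins against that opponent at rate at least
$$1-\tfrac12\big(\mathbb P[\tilde x'\succeq z]+\mathbb P[\tilde x'\succ z]\big)\ge\frac{3-2y}{4}.$$
The median policy produces such a path with probability at least $y-\epsilon$. Since $y(3-2y)\ge1$ on $[1/2,1]$, its win rate is at least $1/4-\epsilon/2$.

For hardness, use the instance of Section B.2 with $\mu$ uniform on $\{k/K\mid k\in1{:}K\}$. Let the opponent be the policy with law $\mu$. Complete paths with equal scores are tied, because the outermost aggregator is a test. The win rate against this opponent is thus the expectation of a non-decreasing function of the score, equal to $0$ at $0$ and to $(k-\frac12)/K$ at $k/K$.

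At the vertex $\delta_0$ of $D(\mu)$ this expectation is $0$. At the other vertices it is
$$\frac{K-k+1}{K}\cdot\frac{k-1/2}{K}\le\frac14\Big(1+\frac1{2K}\Big)^2.$$
Hence (12) implies $\omega(\hat\pi)\le\frac14(1+\frac1{2K})^2+\epsilon$. This is below $v$ for large $K$ and small $\epsilon$, and Lemma B.3 completes the proof. ∎
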